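\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Kol}{\mathsf{Kol}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\gate}{\mathsf{gate}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Glob}{\mathsf{Glob}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Testing for a Mixture of Linear Samples\\ with a Dimension-Free Number of Queries}
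\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the query model for mixtures of linear regressions, one designs feature vectors and an oracle labels each of them using one of several hidden linear models. Recovery algorithms, such as that of Mazumdar and Pal (2020), take it on trust that the oracle has this form and that the number of models is known. We show that both premises can be checked at a cost that depends only on the desired accuracy. For an arbitrary randomized oracle on $\R^n$, $\poly(1/\epsilon)$ non-adaptive queries determine its distance to the nearest mixture of $L$ linear regressions, to within $\epsilon$ and for all $L$ at once. The bound is independent of the dimension, the number of components and the signal-to-noise ratio, and it needs neither sparsity nor separation. It follows from a local-to-global theorem: linear models fit an oracle on a random subspace of constant dimension almost exactly as well as they fit it on the whole space. The same theorem removes the dimension-dependent loss from approximate linearity testing in Gaussian space, and gives a tolerant tester for intersections of $L$ halfspaces with $\poly(L/\epsilon)$ queries.
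\end{abstract}

\section{Introduction}

Consider an oracle which answers a query $x\in\R^n$ with a fresh draw $y$ from a distribution $P_x$ on $\R$. The oracle is a \emph{mixture of $L$ linear regressions} if
\begin{equation}\label{eq:model}
y=\ip{x}{\beta^j}+\zeta ,
\end{equation}
where the hidden index $j\in[L]$ is drawn from a probability vector $w$ and the noise $\zeta$ is drawn from a law $\nu_j$. The noise laws belong to a nonempty set $\cN$ chosen by the user. Mazumdar and Pal \cite{MP20} study $L=2$, equal weights and $\cN=\{N(0,\sigma^2)\}$. Taking $\cN$ to be all Gaussians allows unknown intercepts and variances, and taking it to be all distributions allows arbitrary noise.

In \cite{MP20} the form \eqref{eq:model} is a promise, and the task is to find the vectors. The application proposed there is to question an anonymous group of people. In such an application nobody knows in advance how many types of respondent there are, or whether their answers are linear at all. We therefore drop the promise, and assume only that $x\mapsto P_x$ is measurable. How many queries does it take to learn how well $L$ linear models can explain the oracle?

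For $y\in\R^L$ write $Q(w,\nu,y)=\sum_j w_j\,\delta_{y_j}*\nu_j$. If $\beta\in\R^{n\times L}$ has columns $\beta^j$, the response \eqref{eq:model} has law $Q(w,\nu,\beta^\top x)$. We compare distributions in the Kolmogorov distance $\Kol(P,Q)=\sup_t|P((-\infty,t])-Q((-\infty,t])|$, and we average over $x\sim N(0,I_n)$, the distribution of the basic queries in \cite{MP20}. Define
\[
\opt_L=\inf_{\beta,\nu,w}\ \E_x\,\Kol\big(P_x,Q(w,\nu,\beta^\top x)\big),
\qquad
\gate_L=\inf_{\beta,\nu}\ \E_x\min_w\Kol\big(P_x,Q(w,\nu,\beta^\top x)\big).
\]
The first quantity is the distance to the model \eqref{eq:model}. In the second, the choice of component may depend on the query in an arbitrary way, as in a mixture of experts. We also put $\opt_\infty=\inf_L\opt_L$.

These distances have no units. They detect a departure from linearity of the size of the noise, however large the vectors are. When $L=1$, there is no noise and the oracle computes a function $f$, $\opt_1$ is the probability that $f$ differs from the closest linear function.

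\subsection{Most Relevant Works}

The query model was developed by Yin et al.\ \cite{YPCR19}, Krishnamurthy et al.\ \cite{KMMP19}, and Mazumdar and Pal \cite{MP20}. They recover the vectors under the promise \eqref{eq:model}, and rely on sparsity to use fewer than $n$ queries. A central step in \cite{KMMP19,MP20} is \emph{alignment}: the responses to $x$ and $x'$ are matched up by checking them against the responses to linear combinations such as $x+x'$ and $x-x'$. A mixture passes such checks. Our question requires a converse, namely that an oracle whose responses can be aligned locally comes from global vectors. To our knowledge this has not been proved for noisy mixtures. The closest results are in property testing.
\begin{itemize}
\item Fleming and Yoshida \cite{FY20} test whether a continuous function on $\R^n$ is exactly linear, with a number of queries independent of $n$; see also \cite{AKM24}. This concerns a single noiseless model, and it does not estimate the distance.
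\item Arora et al.\ \cite{ABFKY23} allow approximate values. Their additivity tester accepts functions that are everywhere within $\gamma$ of an additive function. It is guaranteed to reject only when the deviation often exceeds $\poly(n)\cdot\gamma$. (Both this tester and that of \cite{FY20} also handle non-Gaussian input distributions, which we do not.)
\item De, Mossel and Neeman \cite{DMN21} estimate the distance from a Boolean function on Gaussian space to classes of low-dimensional functions with bounded surface area. Their bounds are independent of $n$ but exponential in $\poly(1/\epsilon)$. For intersections of $L$ halfspaces they use $L^{\poly(\log L/\epsilon)}$ queries.
\end{itemize}

\subsection{Our Main Result}

\begin{theorem}[Main Result]\label{thm:main}
Let the oracle and the set $\cN$ be arbitrary, and let $\epsilon,\tau\in(0,1/2)$.

Case 1. There is an algorithm that makes $\poly(1/\epsilon)\log(1/\tau)$ queries and, with probability at least $1-\tau$, returns numbers $\widehat\opt_L$ such that
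\[
|\widehat\opt_L-\opt_L|\le\epsilon\qquad\text{for all }L\in\{1,2,\dots,\infty\}.
\]
For each $L$ it also returns the weights of a mixture of at most $L$ regressions whose distance to the oracle is at most $\opt_L+2\epsilon$.

Case 2. For each finite $L$ there is an algorithm that makes $\poly(L/\epsilon)\log(1/\tau)$ queries and estimates $\gate_L$ to within $\epsilon$ with probability at least $1-\tau$.

In both cases the polynomials are universal, the queries are non-adaptive, and each query has distribution $N(0,I_n)$. The same statements hold if all components are required to have the same noise law.
\end{theorem}

The algorithm makes all its queries in a random subspace and fits the model there. The reason this works is the next theorem, which applies to any score obtained by comparing linear predictions with arbitrary functions.

Fix measurable functions $f_1,\dots,f_K:\R^n\to[-\infty,\infty]$, a function $\Psi:\{-1,0,1\}^{K\times L}\to[0,1]$ and a nonempty set of offsets $\cA\subseteq\R^{K\times L}$. For $a\in\R^{K\times L}$ and $y\in\R^L$ put
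\[
F_a(x,y)=\Psi\Big(\big(\sign(y_j+a_{kj}-f_k(x))\big)_{k\in[K],\,j\in[L]}\Big).
\]
Throughout, $X$ is an $n\times m$ matrix of independent $N(0,1)$ entries and $c$ is uniform on the unit sphere of $\R^m$. The best global score and the best local score are
\[
\val=\sup_{a\in\cA,\ \beta\in\R^{n\times L}}\E_xF_a(x,\beta^\top x),
\qquad
\val_X=\sup_{a\in\cA,\ b\in\R^{m\times L}}\E_cF_a(Xc,b^\top c).
\]

\begin{theorem}[Local to Global]\label{thm:local}
There is an absolute constant $C_0$ such that, if $\epsilon\in(0,1/2)$ and $n\ge m\ge(KL/\epsilon)^{C_0}$, then $|\val_X-\val|\le\epsilon$ with probability at least $1-\epsilon$ over $X$.
\end{theorem}

No continuity or integrability is required of the $f_k$, and the norms of $\beta$ and $b$ are unrestricted. The theorem has new consequences even for deterministic oracles.

\begin{corollary}\label{cor:det}
Let $f:\R^n\to\R$ be measurable and $\epsilon\in(0,1/2)$.
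\begin{enumerate}
\item[(a)] For any $\gamma\ge0$, $\poly(1/\epsilon)$ queries to $f$ estimate $\sup_\beta\Pr_x(|f(x)-\ip x\beta|\le\gamma)$ to within $\epsilon$, with probability $2/3$.
\item[(b)] If $f$ is Boolean, $\poly(L/\epsilon)$ queries estimate its distance to intersections of $L$ halfspaces to within $\epsilon$, with probability $2/3$. The same holds for any other fixed Boolean combination of $L$ halfspaces.
\item[(c)] There is a list of $O(1/\epsilon)$ vectors, depending only on $f$ and $\epsilon$, such that for $n\ge m\ge\epsilon^{-C_0}$ the following holds with probability at least $1-\epsilon$. Whenever $r\ge0$, $a\in\R$ and $b\in\R^m$ satisfy $\Pr_c(|f(Xc)-a-\ip cb|\le r)\ge\epsilon$, some $v$ in the list has $\|b-X^\top v\|/\sqrt m=O(r/\epsilon^5)$.
\end{enumerate}
\end{corollary}

In (a) there is no loss in the tolerance $\gamma$, and most values of $f$ may be outliers. Part (c) says that every linear pattern visible in the subspace, at any precision, is the trace of one of a few global vectors.

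Linear dependence among the queries is essential. The next statement shows in particular that $n$ independent Gaussian queries do not suffice, however often each is repeated. An $\Omega(n)$ sample bound for exact linearity testing appears in \cite{FY20}.

\begin{proposition}\label{prop:lower}
Let $\cN=\{N(0,\sigma^2)\}$. A non-adaptive algorithm whose distinct queries are almost surely linearly independent cannot distinguish $\opt_1=0$ from $\opt_\infty\ge0.4$ with probability $2/3$.
\end{proposition}

\begin{remark}[Running time]
Our bounds concern queries, and we have not optimized the exponents, which are large. For constant $\tau$, forming the queries in Case 1 takes $n\cdot\poly(1/\epsilon)$ arithmetic operations. For Gaussian noise with known or unknown parameters, the local fit takes $\exp(\poly(1/\epsilon))$ operations: it suffices to list the faces of an arrangement of $\poly(1/\epsilon)$ hyperplanes in $\poly(1/\epsilon)$ dimensions.
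\end{remark}

\subsection{Other Relevant Works}

Support recovery in the query model is studied in \cite{GMP21}. Cao, Qi and Wang \cite{CQW26} recently learned mixtures of linear regressions from Gaussian examples in polynomial time. Both works assume that the model is correct. The quality of the best single least-squares fit can be estimated from about $\sqrt n$ examples \cite{KV18}, and the degree-one Hermite weight of a bounded function from a constant number of queries \cite{MORS10}. Those estimates have error proportional to the total variance of the labels, so they cannot see deviations at the noise level when the signal is strong. Testing the sparsity of one linear function is the subject of \cite{CDS20,ABGS26}.

Over finite fields, linearity testing goes back to \cite{BLR93}, and tests that work at low agreement to \cite{RS97,AS03}. Corollary~\ref{cor:det}(c) is a real, approximate analogue of the latter in degree one. Theorem~\ref{thm:local} is also analogous to the sampling theorem for dense constraint satisfaction problems \cite{AVKK03}.

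\subsection{Technical Contributions}

A global solution $\beta$ gives a local solution $X^\top\beta$, so the inequality $\val_X\ge\val-\epsilon$ is easy. The difficulty is to exclude overfitting. The subspace is generated by $m$ independent vectors, and each local regression has $m$ free parameters. A union bound over local solutions is therefore useless, however large $m$ is.

We first treat Lipschitz scores and local solutions of bounded norm. After a slight smoothing, the score has small derivatives outside a subspace $V\subseteq\R^n$ of low dimension. A second moment computation shows that its restriction has small derivatives in \emph{all} directions orthogonal to $X^\top V$ at once. The part of a local solution in these directions acts as independent Gaussian noise, and the remaining part has few enough parameters for a union bound. Smoothing and passing to the top eigenspace of a gradient covariance are ideas of De, Mossel and Neeman \cite{DMN21}. The substitution $x=Xc$ was used for dimension reduction of polynomials by Ghazi, Kamath and Raghavendra \cite{GKR18}. What we add here is control of all local solutions simultaneously. We also measure derivatives by Fisher information, which keeps the bounds polynomial in $L$.

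The second obstacle is scale. The vectors may be arbitrarily large compared with the precision at which the score is decided, and refining one scale at a time would accumulate errors without bound. We avoid iteration. A packing argument gives one short list of affine functions that accounts for every approximate linear pattern in the $f_k$, at every precision. (Greedy pruning of this kind is common in list decoding, and appears for example in \cite{CQW26}.) We normalize each local regression by its distance to this list. A near tie between a prediction and some $f_k$ then has one of two types. Ties at points where $f_k$ is close to a member of the list are rare \emph{locally}. All other ties are rare \emph{globally}. The Lipschitz result carries each bound to the other side, and the discontinuities of the score become harmless.

Section~\ref{sec:overview} describes the algorithm and Section~\ref{sec:avg} gives two sampling bounds. Theorem~\ref{thm:local} is proved in Sections~\ref{sec:align} and~\ref{sec:local}, and Theorem~\ref{thm:main} in Section~\ref{sec:main}. The remaining proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean norm of a vector, and $C$ for absolute constants that may change from line to line.

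\section{Main Results}

\subsection{Overview of Our Algorithm}\label{sec:overview}

Let $K_0=\lceil16/\epsilon\rceil$. For a distribution $P$ on $\R$, let $P^\circ$ put mass $1/K_0$ on each of its quantiles of levels $(k-\frac12)/K_0$, $k\in[K_0]$. Then $\Kol(P,P^\circ)\le1/(2K_0)$. One run of the algorithm has three steps.
\begin{itemize}
\item (Restriction) Draw $m$ Gaussian vectors and form $N$ random linear combinations of them.
\item (Batches) Ask each combination $T$ times, to learn its response distribution.
\item (Alignment) Find the mixture of linear functions of the $m$ coefficients that best explains all the batches together.
\end{itemize}

\begin{algorithm}[htbp]
\caption{\textsc{Local fit}$(m,N,T,L)$}\label{alg}
\begin{algorithmic}[1]
\IF{$n\ge m$}
\STATE Draw $X$, and draw $c_1,\dots,c_N$ uniformly from the unit sphere of $\R^m$.
\ELSE
\STATE Set $X=I_n$, and draw $c_1,\dots,c_N$ from $N(0,I_n)$.
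\ENDIF
\STATE For each $i$, query $Xc_i$ a total of $T$ times. Let $\hat P_i$ be the empirical law of the responses.
\STATE In Case 1, return $\hat\Delta(w)=\inf_{b,\nu}\frac1N\sum_i\Kol\big(\hat P_i,Q(w,\nu^\circ,b^\top c_i)\big)$ for each required $w$.
\STATE In Case 2, return $\inf_{b,\nu}\frac1N\sum_i\min_w\Kol\big(\hat P_i,Q(w,\nu^\circ,b^\top c_i)\big)$.
\end{algorithmic}
\end{algorithm}

The final estimates are medians over independent runs. The parameters are chosen in Section~\ref{sec:main}.

\subsection{Estimating Averages from a Subspace}\label{sec:avg}

\begin{lemma}\label{lem:sample}
For every finite family $\Phi$ of measurable functions $\R^n\to[0,1]$,
\[
\E_X\max_{\phi\in\Phi}\big|\E_c\phi(Xc)-\E_x\phi(x)\big|\le\sqrt{\log(2|\Phi|)/(2m)} .
\]
\end{lemma}
\begin{proof}
Let $O$ be a uniformly random orthogonal $m\times m$ matrix. Then $\E_c\phi(Xc)=\E_O\frac1m\sum_i\phi(XOe_i)$. By Jensen's inequality we may move $\E_O$ outside the maximum. For fixed $O$, the vectors $XOe_i$ are independent standard Gaussians, and Hoeffding's maximal inequality applies.
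\end{proof}

\begin{lemma}\label{lem:vc}
Fix $X$, and let $c,c_1,\dots,c_N$ be independent draws from any distribution on $\R^m$. Then
\[
\E\sup_{a,b}\Big|\frac1N\sum_{i}F_a(Xc_i,b^\top c_i)-\E_cF_a(Xc,b^\top c)\Big|\le C\sqrt{\frac{(m+K)L\log(3NKL)}{N}} .
\]
\end{lemma}
\begin{proof}
Given the $c_i$, the $N$ summands are determined by the signs of at most $NKL$ affine functions of $(a,b)\in\R^{(m+K)L}$. There are at most $(3NKL)^{(m+K)L}$ such sign patterns. Apply symmetrization and the maximal inequality for a finite class \cite{BLM13}.
\end{proof}

\subsection{Alignment}\label{sec:align}

\subsubsection{Alignment at a single scale}

The first lemma says that Lipschitz tests cannot tell a bounded local solution from a random global one. It is proved in Appendix~\ref{app:single}.

\begin{lemma}\label{lem:single}
Let $n\ge m$ and let $\lambda:\R^n\to[M]$ be measurable. Let $\cH$ be a finite family of functions $H:[M]\times\R^L\to[0,1]$ that are $\Lambda$-Lipschitz in the second argument. Put $D=\max\{2,L,\Lambda,\log M,\log|\cH|\}$. There is a random variable $Z=Z(X)\ge0$ with $\E Z\le CD^2m^{-1/16}$ and the following property. For every $b\in\R^{m\times L}$ with columns of norm at most $\sqrt m$, there is a distribution $\pi$ on $\R^{n\times L}$ such that
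\[
\big|\E_cH(\lambda(Xc),b^\top c)-\E_{\alpha\sim\pi}\E_xH(\lambda(x),\alpha^\top x)\big|\le Z\qquad\text{for all }H\in\cH .
\]
\end{lemma}

\subsubsection{One list for all scales}

For an affine function $\ell$ on $\R^n$, let $\|\ell\|=(\E_x\ell(x)^2)^{1/2}$.

\begin{lemma}\label{lem:list}
Let $f:\R^n\to[-\infty,\infty]$ be measurable and $\eta\in(0,1)$. There is a set $B_f$ of at most $2/\eta$ affine functions with the following property. If $\ell'$ is affine, $r\ge0$ and $\Pr_x(|f(x)-\ell'(x)|\le r)\ge\eta$, then $\|\ell'-\ell\|\le32r/\eta^2$ for some $\ell\in B_f$.
\end{lemma}
\begin{proof}
We use the bound
\begin{equation}\label{eq:anti}
\Pr_x(|\ell(x)|\le t)\le4t/\|\ell\|\qquad(\ell\ne0).
\end{equation}
To check it, assume $\|\ell\|=1$ and $t<1/4$. If the Gaussian variable $\ell(x)$ has standard deviation at least $1/2$, its density is at most $1$. Otherwise its mean is at distance at least $1/2$ from $[-t,t]$. It is then either a constant outside that interval, or has density at most $1$ on it.

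Call a pair $(\ell,r)$ \emph{heavy} if the event $\{|f-\ell|\le r\}$ has probability at least $\eta$. Call two pairs \emph{separated} if $\|\ell-\ell'\|>16\max(r,r')/\eta^2$. By \eqref{eq:anti}, the events of two separated pairs intersect with probability at most $\eta^2/2$. Take $n_0$ pairwise separated heavy pairs, and let $\mu\ge n_0\eta$ be the expected number of their events that occur. The second moment of this number gives $\mu^2\le\mu+n_0^2\eta^2/2\le\mu+\mu^2/2$. Hence $n_0\le2/\eta$.

Fix an integer $i$. Go through $r=2^{-i},2^{-i+1},\dots$ in order. At each radius, keep choosing heavy pairs $(\ell,r)$ that are separated from all pairs chosen so far, until none is left. This produces a set $B^i$ of at most $2/\eta$ functions. Suppose $(\ell',r')$ is heavy, and let $r$ be the least power of two with $r\ge\max(r',2^{-i})$. Then $(\ell',r)$ is heavy, so it is not separated from some chosen pair of radius at most $r$. Thus $\ell'$ is within $32\max(r',2^{-i})/\eta^2$ of $B^i$.

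Let $i\to\infty$ along a subsequence on which $|B^i|$ is constant and each member of $B^i$, in some ordering, either converges or has norm tending to infinity. Take $B_f$ to be the set of finite limits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:local}

Fix $(a,\beta)$ with score at least $\val-\epsilon/2$, and take $b=X^\top\beta$. Lemma~\ref{lem:sample} for the single function $F_a(x,\beta^\top x)$, with Markov's inequality, gives $\val_X\ge\val-\epsilon$ with probability at least $1-\epsilon/2$. We turn to the opposite inequality.

Put $\eta=\epsilon/(14KL)$. Let $B$ consist of the zero function and the sets $B_{f_1},\dots,B_{f_K}$ of Lemma~\ref{lem:list}, so that $|B|\le3K/\eta$. Write $v_\ell$ for the gradient of $\ell\in B$, and set
\[
\kappa=\eta/|B|,\qquad\theta=\eta^3\kappa/256 .
\]

\paragraph{Normalizing a local solution.}
Consider any $X$, any $a\in\cA$ and any $b\in\R^{m\times L}$. For each column $b^j$, choose $\ell_j\in B$ attaining
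\[
S_j=\min_{\ell\in B}\|b^j-X^\top v_\ell\|/\sqrt m ,
\]
and write $v_j=v_{\ell_j}$. Call $j$ \emph{active} if $S_j>0$. Let $\bar b^j=(b^j-X^\top v_j)/S_j$ for active $j$, and $\bar b^j=0$ otherwise. For a function $H(x,u)$ on $\R^n\times\R^L$ write
\[
\Loc(H)=\E_cH(Xc,\bar b^\top c),\qquad\Glob_\alpha(H)=\E_xH(x,\alpha^\top x),\qquad\Glob_\pi(H)=\E_{\alpha\sim\pi}\Glob_\alpha(H).
\]
Define $G(x,u)=F_a(x,y)$, where $y_j=\ip x{v_j}+S_ju_j$. Then $\Loc(G)$ is the local score of $(a,b)$. Also $\Glob_\alpha(G)$ is the global score of the vectors $v_j+S_j\alpha^j$ with the same offsets, so
\begin{equation}\label{eq:globval}
\Glob_\alpha(G)\le\val\qquad\text{for every }\alpha\in\R^{n\times L}.
\end{equation}

\paragraph{Three Lipschitz tests.}
For active $j$, the $(k,j)$ argument of $\Psi$ in $G$ is $\sign(u_j-g_{kj}(x))$, where
\[
g_{kj}(x)=\big(f_k(x)-a_{kj}-\ip x{v_j}\big)/S_j .
\]
For inactive $j$ this argument does not depend on $u$. Let $\bar g_{kj}=\theta\lfloor g_{kj}/\theta\rfloor$ if $|g_{kj}|\le1/\eta$, and $\bar g_{kj}=\pm\infty$ if $\pm g_{kj}>1/\eta$. Let $\chi_{kj}(x,u)$ equal $1$ when $|u_j-\bar g_{kj}(x)|\le2\theta$, equal $0$ when this distance is at least $3\theta$, and be linear in the distance in between. Note that
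\begin{equation}\label{eq:tie}
\chi_{kj}(x,u)>0\quad\Longrightarrow\quad|y_j+a_{kj}-f_k(x)|\le4\theta S_j\le\kappa S_j/2 .
\end{equation}
Let $e_{kj}(x)=1$ if $|f_k(x)-\ell(x)|\le\kappa S_j$ for some $\ell\in B$, and $e_{kj}(x)=0$ otherwise.

Define $H_0(x,u)$ from $G(x,u)$ by replacing each argument $\sign(u_j-g_{kj})$, for active $j$, with $\sign(u_j+\theta\omega_j-\bar g_{kj})$, and averaging over $\omega$ uniform in $[-1,1]^L$. With sums over active $j$ only, define
\begin{align*}
H_1(x,u)&=\min\Big\{1,\ \sum_j\big(|u_j|-\eta^{-1}+1\big)_++\sum_{k,j}e_{kj}\chi_{kj}\Big\},\\
H_2(x,u)&=\min\Big\{1,\ \sum_{k,j}(1-e_{kj})\chi_{kj}\Big\}.
\end{align*}
All three functions take values in $[0,1]$ and are $(2KL/\theta)$-Lipschitz in $u$. If $|u_j|\le1/\eta$ and $|u_j-\bar g_{kj}|>2\theta$ for all $k$ and all active $j$, the replacement changes no sign and $H_0=G$. In every other case $H_1=1$ or $H_2=1$. Therefore
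\begin{equation}\label{eq:sandwich}
|G-H_0|\le H_1+H_2 .
\end{equation}
The proof is completed by three claims.

\begin{claim}\label{cl:loc}
$\Loc(H_1)\le3KL\eta$.
\end{claim}
\begin{proof}
For active $j$, the variable $u_j=\ip c{\bar b^j}$ has second moment $1$. Since $(|u|-t)_+\le u^2/(4t)$, the first sum in $H_1$ has mean at most $L\eta$.

At $x=Xc$ we have $y_j=\ip c{b^j}$. If $e_{kj}\chi_{kj}>0$, then \eqref{eq:tie} gives $|\ip c{b^j}+a_{kj}-\ell(Xc)|\le2\kappa S_j$ for some $\ell\in B$. The expression inside the absolute value is a constant plus $\ip c{b^j-X^\top v_\ell}$, and $\|b^j-X^\top v_\ell\|\ge\sqrt mS_j$ by the choice of $S_j$. A coordinate of $\sqrt m\,c$ has density at most $1/2$ when $m\ge3$. Hence $e_{kj}\chi_{kj}>0$ with probability at most $2\kappa|B|=2\eta$.
\end{proof}

\begin{claim}\label{cl:glob}
$\Glob_\alpha(H_2)\le KL\eta$ for every $\alpha\in\R^{n\times L}$.
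\end{claim}
\begin{proof}
Fix $k$ and an active $j$. Put $\ell'(x)=\ip x{v_j+S_j\alpha^j}+a_{kj}$ and $r=4\theta S_j$. By \eqref{eq:tie}, it suffices to show that the event $E=\{|f_k-\ell'|\le r,\ e_{kj}=0\}$ has probability at most $\eta$. This is clear if $\Pr(|f_k-\ell'|\le r)<\eta$. Otherwise Lemma~\ref{lem:list} gives $\ell\in B$ with $\|\ell'-\ell\|\le32r/\eta^2$. On $E$ we have $|f_k-\ell|>\kappa S_j$, and hence $|\ell'-\ell|\ge\kappa S_j/2$. By Markov's inequality,
\[
\Pr(E)\le\frac{64r}{\eta^2\kappa S_j}=\frac{256\,\theta}{\eta^2\kappa}=\eta .\qedhere
\]
\end{proof}

\begin{claim}\label{cl:transfer}
With probability at least $1-\epsilon/2$ over $X$, for every $(a,b)$ there is a distribution $\pi$ such that $|\Loc(H_i)-\Glob_\pi(H_i)|\le2\eta$ for $i=0,1,2$.
\end{claim}
\begin{proof}
The tests depend on the real parameters $a_{kj}$ and $S_j$, which are chosen after $X$. We approximate them by a finite family that is fixed before $X$ is drawn.

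The tests depend on $x$ only through the $K|B|$ residuals $t_{k\ell}(x)=f_k(x)-\ell(x)$. More precisely, they use the following step functions of these residuals:
\begin{itemize}
\item for active $j$, the indicators of $|t_{k\ell}|\le\kappa S_j$;
\item for active $j$, the value $\bar g_{kj}$, which is a function of $t_{k\ell_j}$;
\item for inactive $j$, the sign of $\ip x{v_j}+a_{kj}-f_k(x)$, which is also a function of $t_{k\ell_j}$.
\end{itemize}
Their values lie in a fixed set of size $O(1/(\eta\theta))$. For each residual, they have at most $R=3L/(\eta\theta)$ jump points in total.

Let $I=\lceil3K|B|R/\eta\rceil$. Cut the range $[-\infty,\infty]$ of each residual at $\pm\infty$ and at its quantiles of levels $1/I,\dots,(I-1)/I$ under $x\sim N(0,I_n)$. The \emph{cells} are the cut points and the open intervals between them. There are at most $2I+1$ cells, and each open cell has probability at most $1/I$. Let $\lambda(x)$ record the cell of every residual, so that $\log M\le K|B|\log(2I+1)$.

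Fix a representative point in each cell. Replacing each residual by its representative turns $H_i(x,u)$ into a function $H_i^*(\lambda(x),u)$ with the same Lipschitz bound. This function is determined by $i$, the set of active indices, the choices $\ell_j$, and the values of the step functions at the representatives. So all possible $H_i^*$ belong to one family $\cH$, independent of $X$, with
\[
\log|\cH|\le C\,KL|B|\,I\log\big(1/(\eta\theta)\big).
\]
The parameter $D$ of Lemma~\ref{lem:single} is thus at most $\poly(KL/\epsilon)$. Take $C_0$ large enough. By Lemmas~\ref{lem:single} and~\ref{lem:sample} and Markov's inequality, with probability at least $1-\epsilon/2$ we have $Z\le\eta$ and every open cell has probability at most $2/I$ under $x=Xc$.

Now $H_i(x,\cdot)=H_i^*(\lambda(x),\cdot)$ unless some residual lies in an open cell that contains one of its jump points. This has probability at most $K|B|R/I$ for Gaussian $x$, and at most twice that for $x=Xc$. The two probabilities add up to at most $\eta$. The distribution $\pi$ that Lemma~\ref{lem:single} assigns to $\bar b$ therefore satisfies the claim.
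\end{proof}

On the event of Claim~\ref{cl:transfer}, both $\Loc(H_1+H_2)$ and $\Glob_\pi(H_1+H_2)$ are at most $4KL\eta+2\eta$, by Claims~\ref{cl:loc} and~\ref{cl:glob}. Using \eqref{eq:sandwich} on both sides and then \eqref{eq:globval},
\[
\Loc(G)\le\Glob_\pi(G)+2\eta+2(4KL\eta+2\eta)\le\val+14KL\eta=\val+\epsilon .
\]
This holds for every $a\in\cA$ and every $b$, so $\val_X\le\val+\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

For a probability vector $w\in\R^L$, let $\Delta(w)=\inf_{\beta,\nu}\E_x\Kol(P_x,Q(w,\nu,\beta^\top x))$.

\begin{claim}\label{cl:run}
There are $m,N,T\le\poly(L/\epsilon)$ such that, for each fixed $w$, Algorithm~\ref{alg} gives $|\hat\Delta(w)-\Delta(w)|\le\epsilon/2$ with probability at least $3/4$. The same holds for its estimate of $\gate_L$.
\end{claim}
\begin{proof}
Let $q_1(x)\le\dots\le q_{K_0}(x)$ be the quantiles that define $P_x^\circ$, and let $z_{j1},\dots,z_{jK_0}$ be those that define $\nu_j^\circ$. For every distribution $Q$ on $\R$,
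\[
\Kol(P_x^\circ,Q)=\max_k\max\Big\{\frac k{K_0}-Q\big((-\infty,q_k(x)]\big),\ \ Q\big((-\infty,q_k(x))\big)-\frac{k-1}{K_0}\Big\}.
\]
Hence $1-\Kol(P_x^\circ,Q(w,\nu^\circ,y))$ is a function $\Psi_w$ of the signs of $y_j+z_{jl}-q_k(x)$. This is a score of the form $F_a$, with $K=K_0^2$ functions $f_{(k,l)}=q_k$ and offsets $a_{(k,l),j}=z_{jl}$. Let $\cA$ be the set of offsets that arise from admissible tuples $\nu$. This covers the case where the $\nu_j$ must be equal. Replacing $P_x$ and $\nu_j$ by $P_x^\circ$ and $\nu_j^\circ$ costs at most $1/(2K_0)$ each, so $|\Delta(w)-(1-\val)|\le\epsilon/16$.

Choose $m$ by Theorem~\ref{thm:local} with accuracy $\epsilon/16$. If $n<m$, the algorithm samples from the whole space and this step causes no error. Choose $N$ so that the bound of Lemma~\ref{lem:vc} is at most $\epsilon/200$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90}, the empirical law of $T$ independent draws from any distribution on $\R$ has expected Kolmogorov error at most $2/\sqrt T$. Choose $T$ to make this at most $\epsilon/200$.

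By Markov's inequality, with probability at least $0.88$ both the deviation in Lemma~\ref{lem:vc} and $\frac1N\sum_i\Kol(\hat P_i,P_{Xc_i})$ are at most $\epsilon/12$. In that case, replacing $P^\circ_{Xc_i}$ by $\hat P_i$ changes the empirical objective by at most $\epsilon/12+\epsilon/32$, uniformly in $b$, $\nu$ and $w$. The errors add up to less than $\epsilon/2$, and the failure probabilities to less than $1/4$.

For $\gate_L$, repeat the argument with $\Psi=\sup_w\Psi_w$.
\end{proof}

Case 2 follows by taking the median of $O(\log(1/\tau))$ runs. For Case 1 we remove the dependence on $L$. Let $L_0=\lceil16/\epsilon^2\rceil$, and let $\cW$ be the set of probability vectors of length $L_0$ whose entries are multiples of $1/L_0$. Then $|\cW|\le4^{L_0}$. Let $\cW_L$ consist of the vectors in $\cW$ with at most $L$ nonzero entries.

\begin{claim}\label{cl:few}
For all $L\le\infty$, we have $\opt_L\le\min_{w\in\cW_L}\Delta(w)\le\opt_L+\epsilon/2$.
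\end{claim}
\begin{proof}
The first inequality is immediate. For the second, take a finite mixture with at most $L$ components and response laws $Q_x$. Draw $L_0$ of its components independently according to its weights, and let $Q'_x$ be their uniform mixture. After merging repeated components, its weight vector lies in $\cW_L$. For fixed $x$, draw one response from each sampled component. These are $L_0$ independent draws from $Q_x$, and $Q'_x$ is the conditional expectation of their empirical law. By convexity, $\E\,\Kol(Q_x,Q'_x)\le2/\sqrt{L_0}\le\epsilon/2$. Average over $x$ and fix the best sample.
\end{proof}

Run Algorithm~\ref{alg} with $L_0$ components, independently $O(L_0+\log(1/\tau))$ times. The queries do not depend on $w$, so every run serves all $w\in\cW$. By Claim~\ref{cl:run}, a Chernoff bound and a union bound, with probability at least $1-\tau$ the median of the estimates of $\Delta(w)$ is within $\epsilon/2$ of $\Delta(w)$ for every $w\in\cW$. Let $\widehat\opt_L$ be the least of these medians over $\cW_L$. Claim~\ref{cl:few} gives $|\widehat\opt_L-\opt_L|\le\epsilon$, and the minimizing $w$ has $\Delta(w)\le\opt_L+3\epsilon/2$. \qed

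\section{Conclusion}

Alignment was introduced as a way to sort the responses of an oracle that is known to be a mixture. We have shown that it also certifies the mixture. The extent to which responses can be aligned on one random subspace of constant dimension determines how well global linear models explain them. Choosing the number of components and checking the model therefore need far fewer queries than recovery, which requires $n$ of them even for one dense noiseless vector.

Three questions remain. The first is whether a constant-factor estimate of the distance can be computed in time polynomial in $L/\epsilon$. The second concerns the distance to mixtures of $k$-sparse regressions. The counting argument of Lemma~\ref{lem:vc} estimates it with $\poly(k\log n/\epsilon)$ queries, and we have not removed the $\log n$. The third is which feature distributions other than the Gaussian admit a theorem like Theorem~\ref{thm:local}.

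\appendix

\section{Proof of Lemma \ref{lem:single}}\label{app:single}

We may assume $m\ge D^{32}$, since otherwise $Z=1$ works. Put
\[
s=m^{-1/16},\qquad\rho=\sqrt{1-s^2},\qquad d=\lfloor\sqrt m\rfloor,\qquad A=D/s^2 .
\]
Write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\Pi_c^\perp=I-cc^\top$. We use the symbol $\approx$ between two quantities when their difference is bounded, simultaneously for all admissible $b$ and all $H\in\cH$, by a function of $X$ with expectation $O(D^2m^{-1/16})$. The variable $Z$ is the sum of the finitely many such functions used below.

\paragraph{The smoothed labels.}
For $z\sim N(0,I_n)$ and $H\in\cH$, define
\[
p_i(x)=\Pr_z\big(\lambda(\rho x+sz)=i\big),\qquad h(x,y)=\sum_ip_i(x)H(i,y).
\]
Each $p_i$ is either identically zero, or smooth and positive. So $\psi(x)=(\sqrt{p_i(x)})_{i\in[M]}$ is a smooth map into the unit sphere. Let $J(x)\in\R^{M\times n}$ be its Jacobian. The function $h$ is $\Lambda$-Lipschitz in $y$, and by Cauchy--Schwarz,
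\begin{equation}\label{eq:hell}
|h(x,y)-h(x',y)|\le\sum_i|p_i(x)-p_i(x')|\le2\|\psi(x)-\psi(x')\| .
\end{equation}

\begin{claim}\label{cl:fisher}
$\|J(x)\|_F^2\le A$ for all $x$.
\end{claim}
\begin{proof}
Let $E$ be an event of probability $p>0$ and $v$ a unit vector. Jensen's inequality gives $\exp(t\,\E[\ip zv\mid E])\le e^{t^2/2}/p$ for all $t>0$. Hence $\|\E[z\mathbf 1_E]\|^2\le2p^2\log(1/p)$. Since $\nabla p_i(x)=(\rho/s)\,\E[z\mathbf 1\{\lambda(\rho x+sz)=i\}]$, summing over the nonzero $p_i$ gives
\[
\|J\|_F^2=\sum_i\frac{\|\nabla p_i\|^2}{4p_i}\le\frac1{2s^2}\sum_ip_i\log\frac1{p_i}\le\frac{\log M}{2s^2}.\qedhere
\]
\end{proof}

The matrix $\Sigma=\E_xJ(x)^\top J(x)$ has trace at most $A$. Let $V$ be the span of its top $d$ eigenvectors. The other eigenvalues are at most $A/d$, so
\begin{equation}\label{eq:tail}
\|\Pi_{V^\perp}\Sigma\,\Pi_{V^\perp}\|_F^2\le A^2/d .
\end{equation}
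The subspace $V$ does not depend on $X$. Define
\[
J_\perp(x)=J(x)\Pi_{V^\perp},\qquad W(c)=J_\perp(Xc)\,X\,\Pi_c^\perp,\qquad\Xi=\E_cW(c)^\top W(c).
\]

\begin{claim}\label{cl:op}
$\E_X\|\Xi\|_{\mathrm{op}}\le CAm^{3/4}$.
\end{claim}
\begin{proof}
For independent $c,c'$ we have $\|\Xi\|_F^2=\E_{c,c'}\|W(c)W(c')^\top\|_F^2$. Fix $c,c'$, which almost surely span a plane. Let $\Pi$ project onto the orthogonal complement of this plane, and let $e\perp c$ and $e'\perp c'$ be unit vectors in the plane. Then $\Pi_c^\perp\Pi_{c'}^\perp=\Pi+\ip e{e'}e\,e'^\top$. With $J_1=J_\perp(Xc)$ and $J_2=J_\perp(Xc')$ this gives
\[
W(c)W(c')^\top=\sum_{i=1}^{m-2}(J_1x_i)(J_2x_i)^\top+\ip e{e'}(J_1Xe)(J_2Xe')^\top ,
\]
where the $x_i$ are independent standard Gaussian vectors, independent of $(J_1,J_2)$.

A fixed matrix $J_0$ satisfies $\E_x\|J_0x\|^4\le3\|J_0\|_F^4$. The vector $Xe$ is independent of $J_1$, and $Xe'$ is independent of $J_2$. By Cauchy--Schwarz, the last term therefore has expected squared Frobenius norm at most $3A^2$. Given $(J_1,J_2)$, the terms of the sum are independent with mean $J_1J_2^\top$. So the sum has expected squared norm at most $m^2\,\E\|J_1J_2^\top\|_F^2+3mA^2$.

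Next, $\|J_1J_2^\top\|_F^2=\ip{\Omega(Xc)}{\Omega(Xc')}$, where $\Omega=J_\perp^\top J_\perp$ has Frobenius norm at most $A$. The Gaussian vectors $Xc$ and $Xc'$ have correlation $t=\ip c{c'}$. Let $\Omega_k$ be the degree-$k$ part of the Hermite expansion of $\Omega$. Then \eqref{eq:tail} gives
\[
\E_X\|J_1J_2^\top\|_F^2=\sum_{k\ge0}t^k\,\E_x\|\Omega_k(x)\|_F^2\le\frac{A^2}d+|t|A^2 .
\]
Since $\E|t|\le m^{-1/2}$, we obtain $\E\|\Xi\|_F^2\le CA^2m^{3/2}$, which implies the claim.
\end{proof}

We now transform the local average into a global one in four steps.

\paragraph{Step 1: Smoothing inside the subspace.}
Let $c'$ be a uniform unit vector orthogonal to $c$, and put $c''=\rho c+sc'$. Then $c''$ is uniform on the sphere. The difference $c''-c$ has uniform direction and length at most $\sqrt2s$, so $\E\|b^\top(c''-c)\|^2\le2Ls^2$. Thus
\[
\E_cH(\lambda(Xc),b^\top c)=\E\,H(\lambda(Xc''),b^\top c'')\approx\E_c\E_{c'}H\big(\lambda(\rho Xc+sXc'),b^\top c\big).
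\]
Fix $c$ and condition on $Xc$. The restriction of $X$ to $c^\perp$ is still a Gaussian matrix, now with $m-1$ columns. Apply Lemma~\ref{lem:sample} to the functions $z\mapsto H(\lambda(\rho Xc+sz),y)$, where $H\in\cH$ and $y$ lies in an $m^{-2}$-net of the ball of radius $\sqrt{mL}$. Using the Lipschitz property to pass from the net to the ball,
\[
\E_X\E_c\sup_{H,\ \|y\|\le\sqrt{mL}}\big|\E_{c'}H(\lambda(\rho Xc+sXc'),y)-h(Xc,y)\big|\le C\sqrt{D\log m/m}.
\]
As $\|b^\top c\|\le\sqrt{mL}$, we conclude that
\begin{equation}\label{eq:s1}
\E_cH(\lambda(Xc),b^\top c)\approx\E_ch(Xc,b^\top c).
\end{equation}

\paragraph{Step 2: The part of $b$ outside $X^\top V$ is noise.}
The smallest singular value of an $m\times d$ Gaussian matrix is at least $\sqrt m-\sqrt d-t$ with probability at least $1-e^{-t^2/2}$ \cite{DS01}. So $\|X^\top v\|\ge\frac12\sqrt m\|v\|$ for all $v\in V$, except with probability $e^{-m/C}$. We add the indicator of the exceptional event to $Z$, and choose $\pi$ arbitrarily on it.

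Project the columns of $b$ orthogonally onto $X^\top V$, and write $b=X^\top\alpha_0+b_\perp$. The columns of $\alpha_0$ lie in $V$ and have norm at most $2$. The columns of $X^\top\alpha_0$ and of $b_\perp$ have norm at most $\sqrt m$. Let $U$ be the column span of $b_\perp$. Then $\dim U\le L$ and $\Pi_VX\Pi_U=0$.

Write $c=g/\|g\|$ with $g\sim N(0,I_m)$. Obtain $\tilde g$ from $g$ by resampling its component in $U$, and let $\tilde c=\tilde g/\|\tilde g\|$. The map $g\mapsto\psi(Xg/\|g\|)$ has Jacobian $J(Xc)X\Pi_c^\perp/\|g\|$. Also, $\|g\|$ is independent of $c$, and $\E\|g\|^{-2}=1/(m-2)$. The Gaussian Poincar\'e inequality $\mathrm{Var}\,\phi\le\E\|\nabla\phi\|^2$ \cite{BLM13}, applied in the coordinates of $U$, gives
\[
\E_{g,\tilde g}\|\psi(Xc)-\psi(X\tilde c)\|^2\le\frac2{m-2}\,\E_c\|J(Xc)X\Pi_c^\perp\Pi_U\|_F^2 .
\]
Since $\Pi_VX\Pi_U=0$, we have $J(Xc)X\Pi_c^\perp\Pi_U=W(c)\Pi_U-J(Xc)\Pi_VXc\,c^\top\Pi_U$. The right-hand side of the last display is therefore at most
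\[
\frac4{m-2}\Big(L\|\Xi\|_{\mathrm{op}}+A\,\E_c\|\Pi_VXc\|^2\Big).
\]
This bound does not depend on $b$. By Claim~\ref{cl:op}, its expectation is at most $C(LAm^{-1/4}+Ad/m)\le CD^2m^{-1/8}$. With \eqref{eq:hell}, we get $\E\,h(Xc,b^\top c)\approx\E\,h(X\tilde c,b^\top c)$.

Next we rewrite the second argument. Let $\xi=b_\perp^\top g/\sqrt m$. It depends only on $\Pi_Ug$, so it is independent of $\tilde g$. Its law is $N(0,\Gamma\Gamma^\top)$ for some $L\times L$ matrix $\Gamma$ with $\|\Gamma\|_F^2\le L$. Since $\alpha_0^\top Xg=\alpha_0^\top X\tilde g$,
\[
b^\top g/\sqrt m=\alpha_0^\top X\tilde g/\sqrt m+\xi .
\]
We have $\E\|b^\top(c-g/\sqrt m)\|^2\le L\,\E(1-\|g\|/\sqrt m)^2\le2L/m$. The same bound holds with $X^\top\alpha_0,\tilde c,\tilde g$ in place of $b,c,g$. As $h$ is $\Lambda$-Lipschitz in $y$ and $\tilde c$ is uniform on the sphere,
\begin{equation}\label{eq:s2}
\E_ch(Xc,b^\top c)\approx\E_c\phi(Xc),\qquad\text{where }\ \phi(x)=\E_\xi h(x,\alpha_0^\top x+\xi).
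\end{equation}

\paragraph{Step 3: A union bound over the remaining parameters.}
The function $\phi$ is determined by $H$ and the pair $(\alpha_0,\Gamma)$. This pair ranges over a fixed set of dimension $L(d+L)$ and radius $O(\sqrt L)$. Moving it by $m^{-2}$ in Frobenius norm changes $\phi(x)$ by at most $\Lambda m^{-2}(\|\Pi_Vx\|+1)$. This has mean at most $1/m$, both for Gaussian $x$ and for $x=Xc$. Lemma~\ref{lem:sample}, applied to an $m^{-2}$-net, gives
\begin{equation}\label{eq:s3}
\E_X\sup_{H,\alpha_0,\Gamma}\big|\E_c\phi(Xc)-\E_x\phi(x)\big|\le C\sqrt{\frac{D+L(d+L)\log m}m}\le CD^2m^{-1/16}.
\end{equation}

\paragraph{Step 4: Undoing the smoothing.}
Let $x'=\rho x+sz$, which is standard Gaussian. Since $\E\|\alpha_0^\top(x-x')\|^2\le8Ls^2$,
\[
\E_x\phi(x)=\E\,H(\lambda(x'),\alpha_0^\top x+\xi)\approx\E\,H(\lambda(x'),\alpha_0^\top x'+\xi).
\]
Let $\pi$ be the law of $\alpha=\alpha_0+Y\Gamma^\top/\sqrt n$, where $Y$ is an $n\times L$ standard Gaussian matrix. Given $x'$, the vector $\alpha^\top x'$ has the law of $\alpha_0^\top x'+(\|x'\|/\sqrt n)\xi$. Replacing the factor $\|x'\|/\sqrt n$ by $1$ changes the mean of $H$ by at most $\Lambda\sqrt{2L/n}$, and $n\ge m$. Hence
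\[
\E_x\phi(x)\approx\E_{\alpha\sim\pi}\E_xH(\lambda(x),\alpha^\top x).
\]
The distribution $\pi$ does not depend on $H$. Together with \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}, this proves the lemma. \qed

\section{Proof of Corollary \ref{cor:det}}

For (a), take $L=1$, $f_1=f-\gamma$, $f_2=f+\gamma$ and $\cA=\{0\}$, and let $\Psi$ indicate that $f_1(x)\le y\le f_2(x)$. For (b), take $f_1=0$, let $f_2(x)$ be $+\infty$ or $-\infty$ according to the value of $f(x)$, and leave the offsets free. The signs then determine both $f(x)$ and the side of each of the $L$ hyperplanes on which $x$ lies. Let $\Psi$ indicate that the Boolean combination agrees with $f(x)$.

In both cases one query at $x$ reveals $F_a(x,y)$ for all $a$ and $y$. Draw the points $Xc_i$ as in Algorithm~\ref{alg} and maximize the empirical score. By Theorem~\ref{thm:local} and Lemma~\ref{lem:vc}, $N=\poly(L/\epsilon)$ points give $\val$ to within $\epsilon$ with probability $2/3$.

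For (c), follow Section~\ref{sec:local} with $K=L=1$, $f_1=f$ and $\cA=\R$. The list is $\{v_\ell:\ell\in B\}$. On the event of Claim~\ref{cl:transfer}, every $(a,b)$ has $\Loc(H_1+H_2)\le6\eta$. Suppose that $r<\theta S_1$, so that the index $1$ is active. If $|f(Xc)-a-\ip cb|\le r$, then $|u_1-g_{11}|\le\theta$. In that case either $|g_{11}|\le1/\eta$ and $\chi_{11}=1$, or $|u_1|\ge1/\eta-\theta$. Both alternatives give $H_1+H_2\ge1/2$. The event thus has probability at most $12\eta<\epsilon$, contrary to the hypothesis. Hence $S_1\le r/\theta=O(r/\epsilon^5)$. \qed

\section{Proof of Proposition \ref{prop:lower}}

Compare the oracles $P_x=N(\ip x\beta,\sigma^2)$ and $P'_x=N(\ip x\beta+Ax_1^2,\sigma^2)$, where $x_1$ is the first coordinate of $x$ and $A$ is large. The first has $\opt_1=0$.

Let $t=4\sigma+1$, and let $I_x$ be the interval of radius $t$ around the mean of $P'_x$. Then $P'_x(I_x)\ge0.99$. Take any vector $\beta'$ and any value $\zeta$ of the noise, and condition on $x_2,\dots,x_n$. The event $\ip x{\beta'}+\zeta\in I_x$ says that a quadratic in $x_1$ with leading coefficient $A$ has absolute value at most $t$. Its probability is at most $C\sqrt{t/A}$. For large $A$, every mixture of regressions therefore has $\E_xQ_x(I_x)\le0.01$. The masses that two distributions give to an interval differ by at most twice their Kolmogorov distance. So the second oracle has $\opt_\infty\ge0.49$, for every $\beta$.

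Now draw $\beta\sim N(0,R^2I_n)$. Given linearly independent queries, the vector of their inner products with $\beta$ is Gaussian, with covariance $R^2$ times a nonsingular matrix. Passing from the first oracle to the second shifts this vector by an amount that does not depend on $R$. The total variation distance between the two laws of the responses therefore tends to $0$ as $R\to\infty$, whatever the numbers of repetitions. By dominated convergence, the same is true after averaging over the queries. An algorithm that is correct with probability $2/3$ on all these oracles would force this distance to be at least $1/3$. \qed

\end{document}
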